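\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Multiple projections sample typical polynomial level sets\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple projection algorithms sample measures on submanifolds by using all the
solutions of a constraint equation. We prove that this idea reduces sampling under
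polynomial constraints of bounded total degree to sampling without constraints, at a
polynomial cost, on all level sets outside a set of small probability. The potential
need not be convex, and nothing is assumed on the curvature, connectedness or
conditioning of the level sets. The Gibbs measure on the level set is sampled exactly,
and the exponent of the cost is optimal up to a constant factor. If the unconstrained
measure has exponential tails, its conditional measure is sampled with accuracy $\eps$
at a cost which grows more slowly than any power of $1/\eps$. This last result rests on
a quantitative Sard theorem whose constants are polynomial in the dimension.
\end{abstract}

\section{Introduction}

Many problems in statistical physics and statistics require samples from a probability
measure $\mu(dx)=\mu(x)\,dx\propto\e^{-V(x)}dx$ on $\R^d$ under a constraint $\xi(x)=z$,
where $\xi:\R^d\to\R^k$ and $1\le k<d$. The map $\xi$ is a reaction coordinate in free
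energy computations~\cite{LRS10}, and a summary statistic in approximate Bayesian
computation (ABC). Set
\[
 J=\det(\nabla\xi^T\nabla\xi)^{1/2},\qquad
 \Sigma_z=\{x\in\R^d\mid \xi(x)=z,\ J(x)>0\},
\]
and let $\sigma_z$ be the surface measure on $\Sigma_z$. The two usual targets are
\begin{equation}\label{targets}
 \nu_z(dx)=\frac{\mu(x)}{A(z)}\,\sigma_z(dx),\qquad
 \mu_z(dx)=\frac{\mu(x)}{p(z)J(x)}\,\sigma_z(dx),
\end{equation}
where $A(z)$ and $p(z)$ are normalization constants. We call $\nu_z$ the Gibbs measure on
$\Sigma_z$. If $X\sim\mu$, the coarea formula shows that $p$ is the density of $\xi(X)$
and that $\mu_z$ is the conditional law of $X$ given $\xi(X)=z$.

The standard Markov chain Monte Carlo methods on $\Sigma_z$ make a tangential move and
return to the submanifold by Newton's method~\cite{ZHG,LRS19}. Such moves seldom change
the connected component. Convergence results for local methods accordingly assume
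connectedness~\cite{Ha} or a functional inequality on the submanifold~\cite{JMT}.
Leli\`evre, Stoltz and Zhang~\cite{LSZ} proposed to use several solutions of the
constraint equation, which is practical when $\xi$ is polynomial. They proved that their
chains preserve the target and observed numerically that they jump between components.
Irreducibility and rates of convergence were left open.

Several other methods are related. Diaconis, Holmes and Shahshahani~\cite{DHS} solve
polynomial constraints for a few coordinates at a time. Mangoubi and Edelman~\cite{ME}
and Breiding and Marigliano~\cite{BM} intersect the submanifold with random subspaces.
The sampler of~\cite{BM} is exact, but its acceptance rate is proportional to an integral
over the submanifold for which no lower bound is given. Wang and Han~\cite{WH} exchange
states with a replica living in a tubular neighborhood, under uniform rank and curvature
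bounds. We know of no earlier polynomial bound on the cost which holds for all polynomial
maps of a given degree.

This work proves such a bound. We compute all the projections of an \emph{unconstrained}
replica along $k$ random coordinate directions. Let $\Delta$ be the sum of the degrees of
the components of $\xi$, and let $K$ be the parameter of Assumption~\ref{a1} below, which
is of order $d$ for a well conditioned potential. For all levels $z$ outside a set of
probability $\eta$, we obtain the following results.
\begin{itemize}
\item An exact sample of $\nu_z$ costs $(\Delta K/\eta)^{O(\Delta)}$ samples of $\mu$.
A reversible chain for $\mu$ yields a chain for $\nu_z\otimes\mu$ whose spectral gap is
smaller by at most the same factor (Theorem~\ref{t1}).
\item If $\mu$ has exponential tails then, for every $\theta>0$, a sample of $\mu_z$ with
total variation error $\eps$ costs $(K/\eta)^{C(\Delta,\theta)}\eps^{-\theta}$ samples of
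$\mu$ (Theorem~\ref{t3}).
\end{itemize}
The bounds do not depend on the coefficients of $\xi$. No algorithm can improve the order
of the exponent $O(\Delta)$ (Theorem~\ref{t4}), and sampling on exceptional levels is
NP-hard (Example~\ref{ex3}). In a well specified Bayesian model the observed level has
the law of $\xi(X)$, so it is exceptional with probability at most $\eta$.

Two geometric facts underlie these results. The first is that most level sets of a
polynomial map are large. Gromov's waist inequality~\cite{Gr} provides one large level
set for any continuous map on the sphere or on Gaussian space, but Alpert and
Guth~\cite{AG} showed that most level sets can be small when $k\ge2$. The second is that
a typical level set carries very little mass near the critical points of $\xi$
(Theorem~\ref{t2}). Yomdin's quantitative Sard theorem~\cite{Yo,LRT} has constants which
are exponential in $d$, as they must be. We obtain polynomial constants by discarding a
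set of points whose measure is an arbitrarily high power of the scale. The closest earlier
results are the decompositions of Gaussian polynomials due to Kane~\cite{Ka} and to
Diakonikolas et al.~\cite{DK}.

\paragraph{Outline of the work.} Section~\ref{s2} presents the algorithms and the main
results. Section~\ref{s3} contains examples and the lower bound. The proofs are gathered
in Section~\ref{s4}.

\paragraph{Notation and assumptions used throughout this work.}
The closed unit ball of $\R^d$ is $B$, and $\vol$ is the Lebesgue measure. The columns of
$\nabla\xi\in\R^{d\times k}$ are the gradients $\nabla\xi_i$. The letter $I$ denotes a
subset of $\{1,\dots,d\}$ with $k$ elements, $x_I$ the corresponding coordinates, and
$J_I$ the corresponding minor of $\nabla\xi$. By the Cauchy--Binet formula, $J$ is the
Euclidean norm of $\mathbf J=(J_I)_I$. For another map $\zeta$ we write $J_\zeta$ in
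place of $J$. Throughout, $X\sim\mu$, and the probability of a set of levels refers to the
law of $\xi(X)$. The spectral gap of a stationary reversible chain $(U_t)$ is the largest
$\gamma$ such that $\gamma\Var f(U_0)\le\frac12\E(f(U_0)-f(U_1))^2$ for all $f\in L^2$.
Constants $C$ may change from line to line.

\begin{assumption}\label{a1}
Each $\xi_i$ is a real polynomial of degree at most $\delta_i$, and $J\not\equiv0$. The
potential $V$ is $C^2$, and $\nabla^2V\le L\,\mathrm{Id}$ and $\E|X|^2\le\rho^2$ for some
$L,\rho>0$. We set
\[
 \Delta=\delta_1+\dots+\delta_k,\qquad D=\delta_1\cdots\delta_k\le2^\Delta,\qquad
 K=d+L\rho^2 .
\]
\end{assumption}

The next assumption is used only for $\mu_z$. By Borell's lemma, it holds for every
log-concave measure once $\rho$ is multiplied by a universal constant.

\begin{assumption}\label{a2}
For all $t>0$, $\PP(|X|>t\rho)\le2\e^{-t}$.
\end{assumption}

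\section{Multiple projection algorithms on $\Sigma_z$ and their cost}\label{s2}

We fix a level $z$ such that $\Sigma_z\ne\emptyset$. We treat $\nu_z$ in
Section~\ref{s21} and $\mu_z$ in Section~\ref{s22}.

\subsection{Sampling the Gibbs measure $\nu_z$}\label{s21}

\subsubsection{Construction of the set-valued map}

For $x\in\R^d$, let
\[
 \Psi_I(x)=\{y\in\R^d\mid y_{I^c}=x_{I^c},\ \xi(y)=z,\ J_I(y)\ne0\}.
\]
These are the nondegenerate real solutions of $k$ equations in $k$ unknowns, so
$|\Psi_I(x)|\le D$ by B\'ezout's theorem. For $y\in\Psi_I(x)$, set
\begin{equation}\label{omega}
 \omega(y\,|\,x,I)=\frac1D\,\frac{|J_I(y)|}{J(y)}\,
 \exp\Big(V(x)-V(y)-\frac L2\Big|x_I-y_I+\frac{\nabla_IV(y)}{L}\Big|^2\Big).
\end{equation}
Since $V(x)-V(y)\le\nabla_IV(y)\cdot(x_I-y_I)+\frac L2|x_I-y_I|^2$, we have
$\omega\le1/D$. We can therefore define two moves.

\paragraph{Projection step.} From $x\in\R^d$, draw $I$ uniformly. Return each
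$y\in\Psi_I(x)$ with probability $\omega(y\,|\,x,I)$, and fail with the remaining
probability. This defines a sub-Markov kernel $\mathcal P(x,dy)$.

\paragraph{Release step.} From $y\in\Sigma_z$, draw $I$ with probability
$J_I(y)^2/J(y)^2$. Return the point $x$ given by $x_{I^c}=y_{I^c}$ and
$x_I=y_I-\nabla_IV(y)/L+G/\sqrt L$, with $G$ standard Gaussian in $\R^k$. This defines a
Markov kernel $\mathcal R(y,dx)$.

\medskip
Each move is the time reversal of the other, so no reversibility check is needed.

\begin{proposition}\label{p1}
Under Assumption~\ref{a1},
\[
 \mu(dx)\,\mathcal P(x,dy)=\alpha(z)\,\nu_z(dy)\,\mathcal R(y,dx),\qquad
 \alpha(z)=\frac{(2\pi/L)^{k/2}}{D\binom dk}\,A(z)\le1 .
\]
\end{proposition}

\subsubsection{Presentation of the algorithms}

\begin{algo}[Exact sampler on $\Sigma_z$]\label{al1}
In each round, draw $x\sim\mu$ independently and apply the projection step to $x$. Output
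the first point returned.
\end{algo}

The second algorithm does not need independent samples. Let $Q$ be a $\mu$-reversible
kernel with spectral gap at least $\lambda\in(0,1]$. Let $Q'$ be any $\nu_z$-reversible
kernel, for instance the identity or, under their assumptions, the position space chains
of~\cite{ZHG,LSZ}.

\begin{algo}[Exchange chain on $\Sigma_z\times\R^d$]\label{al2}
From $(y,x)$, make one of the following moves, each with probability $1/3$.
\begin{enumerate}
\item Update $x$ with $Q$.
\item Update $y$ with $Q'$.
\item Apply the projection step to $x$. If it fails, stay at $(y,x)$. If it returns $y'$,
draw $x'\sim\mathcal R(y,\cdot)$ and move to $(y',x')$.
\end{enumerate}
\end{algo}

\subsubsection{Consistency and cost of the algorithms}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, the following properties hold.
\begin{enumerate}
\item The output of Algorithm~\ref{al1} has law $\nu_z$. The mean number of rounds is
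$1/\alpha(z)$.
\item The chain of Algorithm~\ref{al2} is reversible with respect to $\nu_z\otimes\mu$,
with spectral gap at least $\lambda\alpha(z)/12$.
\item There is a universal constant $C$ such that, for every $\eta\in(0,1)$ and all $z$
outside a set of probability at most $\eta$,
\[
 \alpha(z)\ge\Big(\frac{\eta}{\Delta K}\Big)^{C\Delta}.
\]
\end{enumerate}
\end{theorem}

Suppose for example that $\nabla^2V\ge(L/\kappa)\,\mathrm{Id}$, and place the origin at
the minimum of $V$. Then one can take $K=(1+\kappa)d$, and random walk Metropolis has
$\lambda\ge1/(C\kappa d)$~\cite{ALPW}. The spectral gap of Algorithm~\ref{al2} is thus at
least $(\eta/(\Delta\kappa d))^{C\Delta}$, however many components $\Sigma_z$ has.

\subsection{Sampling the conditional measure $\mu_z$}\label{s22}

\subsubsection{Theoretical results on the near-critical points}

The density of $\mu_z$ with respect to $\nu_z$ is
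\begin{equation}\label{weight}
 w_z(x)=\frac{A(z)}{p(z)J(x)}=\frac1{J(x)}\int J\,d\mu_z .
\end{equation}
It is large near the critical points of $\xi$, and every level set in an interval may
pass exponentially close to such a point (Example~\ref{ex2}). Small ball estimates of
Carbery--Wright type~\cite{CW} control only moments of $w_z$ of order about $1/\Delta$.
The following theorem gives access to all moments.

\begin{theorem}[Sard's theorem in high dimension]\label{t2}
For all integers $k,\delta,N\ge1$ there is $c>0$ with the following property. Let
$s\in(0,1)$ and $k<d\le s^{-c}$. Let $\zeta:\R^d\to\R^k$ be a polynomial map of degree at
most $\delta$ whose components are bounded by $1$ on $B$. Then there is a compact set
$E\subset\R^k$ with $\vol E\le s^c$ such that
\begin{equation}\label{sard}
 \mu\big(\{x\mid |x|\le s^{-c},\ J_\zeta(x)\le s,\ \zeta(x)\notin E\}\big)\le s^N
\end{equation}
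for every probability measure $\mu\propto\e^{-V}dx$ with
$\nabla^2V\le s^{-c}\,\mathrm{Id}$.
\end{theorem}

\subsubsection{Presentation of the algorithm}

\begin{algo}[Metropolis chain for $\mu_z$]\label{al3}
Start from an output of Algorithm~\ref{al1}. From the current state $y$, draw a new
independent output $y'$ and accept it with probability $\min\{1,J(y)/J(y')\}$.
\end{algo}

This is an independence Metropolis--Hastings chain, so it is reversible with respect to
$\mu_z$.

\subsubsection{Cost of the algorithm}

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, for every integer $q\ge1$ there is
$C=C(\Delta,q)$ such that, for every $\eta\in(0,1)$, the following properties hold for all
$z$ outside a set of probability at most $\eta$.
\begin{enumerate}
\item $\int w_z^q\,d\mu_z\le(K/\eta)^C$.
\item For every $\eps\in(0,1)$, the law of Algorithm~\ref{al3} is within $\eps$ of $\mu_z$
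in total variation after $(K/\eta)^C\eps^{-1/q}\log(2/\eps)$ iterations. An iteration uses
at most $(K/\eta)^C$ rounds of Algorithm~\ref{al1} on average.
\item If $(y_t,x_t)$ is the stationary chain of Algorithm~\ref{al2} and $|\varphi|\le1$,
then
\[
 \E\bigg(\frac{\sum_{t=1}^T\varphi(y_t)/J(y_t)}{\sum_{t=1}^T1/J(y_t)}
 -\int\varphi\,d\mu_z\bigg)^2\le\frac{(K/\eta)^C}{\lambda T}.
\]
\end{enumerate}
\end{theorem}

For comparison, the mean square error of rejection ABC with an optimal tolerance is of
order $T^{-4/(k+4)}$~\cite{BVW}. The constants in Theorems~\ref{t2} and~\ref{t3} come from
compactness arguments and are not explicit.

\subsection{Numerical computation of the projections}

A round costs two evaluations of $V$, one of $\nabla V$ and one of $\nabla\xi$ for each
element of $\Psi_I(x)$, and the solution of one polynomial system in $k$ unknowns. The size
of this system does not depend on $d$. For fixed $\Delta$, the bounds above are therefore
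polynomial bounds on the running time, given a sampler for $\mu$. As in
\cite[Section~2.3, Case~1]{LSZ}, we assume that the solver finds all nondegenerate
solutions, and we neglect rounding errors. We make no claim on the mixing time of the
chains of~\cite{LSZ} when they are run without the exchange move.

\section{Examples and optimality}\label{s3}

\begin{example}[Nearly dependent constraints]
Let $\xi=(f,f^2+\tau g)$, where $f,g$ are algebraically independent polynomials and
$\tau>0$ is small. The level sets are those of $(f,g)$, but $J$ is of order $\tau$ and the
law of $\xi(X)$ is concentrated near a parabola. Bounds which involve the smallest
singular value of $\nabla\xi$ degenerate as $\tau\to0$. Theorems~\ref{t1} and~\ref{t3} are
uniform in $\tau$.
\end{example}

\begin{example}[Near-critical values fill an interval]\label{ex2}
Let $\xi(x)=\sum_{i=1}^d2^{-i}(3x_i^2-2x_i^3)$. Every $z\in[0,1]$ is attained at a point
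with $x_1,\dots,x_{d-1}\in\{0,1\}$ and $|x_d|\le1$. At such a point $J\le12\cdot2^{-d}$.
Hence the right-hand side of~\eqref{sard} cannot be replaced by~$0$.
\end{example}

\begin{example}[Exceptional levels]\label{ex3}
To an instance of positive one-in-three satisfiability, associate
\[
 \xi(x)=\sum_i(x_i^2-x_i)^2+\sum_{\text{clauses }\{a,b,c\}}(x_a+x_b+x_c-1)^2 .
\]
If the instance is satisfiable, then $\Sigma_z\neq\emptyset$ for all but finitely many
$z>0$. Any point with $\xi(x)\le10^{-2}$ rounds to a solution. Producing even one point of
such a level set is thus NP-hard.
\end{example}

The next result shows that the exponent in Theorem~\ref{t1} has the right order. A
\emph{call} is an independent draw from $\mu$, or an evaluation of $V$ and its derivatives
at one point.

\begin{theorem}\label{t4}
There is a universal constant $C$ with the following property. For all
$\delta_1,\dots,\delta_k\ge1$ and $R\ge(2\Delta)^C$, there are a map $\xi$ and a finite
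family of potentials which satisfy Assumptions~\ref{a1} and~\ref{a2} with $K\le R^3$, and
for which the following holds. Consider a randomized algorithm which receives $\xi$ and $z$
and makes at most $R^{\Delta/32}$ calls. For some potential of the family, and for a set of
levels of probability at least $1/2$, the law of its output is at total variation distance
at least $1/2$ from both $\nu_z$ and $\mu_z$.
\end{theorem}

\section{Proofs of the results presented in Sections~\ref{s2} and~\ref{s3}}\label{s4}

We shall use twice the following observation. If $\nabla^2V\le\ell\,\mathrm{Id}$, the
conditional density $f$ of $\mu$ on an affine subspace of dimension $m$ satisfies
\begin{equation}\label{dens}
 f\le(\ell/2\pi)^{m/2}.
\end{equation}
Indeed, $1\ge f(x)\int\e^{-\nabla V(x)\cdot h-\ell|h|^2/2}\,dh\ge f(x)(2\pi/\ell)^{m/2}$,
where $h$ runs over the direction of the subspace.

\subsection{Proofs of the results of Section~\ref{s21}}

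\begin{proof}[Proof of Proposition~\ref{p1}]
Fix $I$. The set $\Psi_I(x)$ depends only on $x_{I^c}$. By~\eqref{omega},
\[
 \mu(x)\,\omega(y\,|\,x,I)=\frac{(2\pi/L)^{k/2}}D\,\mu(y)\,\frac{|J_I(y)|}{J(y)}\,
 g_{y,I}(x_I),
\]
where $g_{y,I}$ is the Gaussian density of $x_I$ in the release step. Complementary minors
of an orthogonal matrix have the same modulus, so the map $y\mapsto y_{I^c}$ on $\Sigma_z$
has Jacobian $|J_I|/J$. The area formula thus turns
$\int dx_{I^c}\sum_{y\in\Psi_I(x)}$ into $\int(|J_I|/J)(y)\,\sigma_z(dy)$. Averaging over
$I$ gives
\[
 \mu(dx)\,\mathcal P(x,dy)=\frac{(2\pi/L)^{k/2}}{D\binom dk}\,
 \mu(y)\,\sigma_z(dy)\,\mathcal R(y,dx).
\]
The left-hand side has mass at most $1$. Hence $A(z)<\infty$ and $\alpha(z)\le1$.
\end{proof}

The third item of Theorem~\ref{t1} needs two lemmas. For a polynomial
$u=\sum_\beta c_\beta y^\beta$ in $d$ variables, possibly vector valued, we use the Fock
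norm
\[
 \|u\|^2=\sum_\beta\beta!\,|c_\beta|^2=\pi^{-d}\int_{\C^d}|u(y)|^2\e^{-|y|^2}dy .
\]
The Cauchy--Schwarz inequality gives $|u(y)|\le\e^{|y|^2/2}\|u\|$.

The first lemma bounds the volume of $\xi(B)$ by the Jacobian alone. Real level sets may be
small, so we work with complex ones, which never are. We use the following form of
Lelong's inequality; see the limit case of \cite[Theorem~1.1]{Kl}, or~\cite{BH}. If
$Y\subset\C^d$ is a regular level set of a holomorphic map $\C^d\to\C^k$ and $x\in Y$, then
\begin{equation}\label{lelong}
 \pi^{-(d-k)}\int_Y\e^{-|y|^2}\,\mathcal H^{2(d-k)}(dy)\ge\e^{-|x|^2},
\end{equation}
where $\mathcal H^m$ is the $m$-dimensional Hausdorff measure.

\begin{lemma}\label{l1}
It holds $\vol\xi(B)\le\e\,11^kD\,d^{k/2}\,\|\mathbf J\|$.
\end{lemma}

\begin{proof}
Extend $\xi$ to $\C^d$. Its critical values lie in a proper algebraic subset of $\C^k$, so
almost every $z\in\R^k$ is a regular value. For such $z$, let
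$Y_z=\{y\in\C^d\mid\xi(y)=z\}$. By Wirtinger's formula, the volume form of $Y_z$ is the sum
over $I$ of the pullbacks of the Lebesgue measure by $y\mapsto y_{I^c}$. This projection is
a local diffeomorphism exactly where $J_I\ne0$. Write $t=y_I$ and $v=y_{I^c}$, and
integrate~\eqref{lelong} over $z\in\xi(B)$. We find
\begin{equation}\label{wirt}
 \e^{-1}\vol\xi(B)\le\sum_I\pi^{-(d-k)}\int_{\C^{d-k}}\e^{-|v|^2}F_I(v)\,dv,\qquad
 F_I(v)=\int_{\R^k}\sum_{\substack{t\in\C^k:\ \xi(t,v)=z\\ J_I(t,v)\ne0}}\e^{-|t|^2}\,dz .
\end{equation}

Fix $I$ and $v$, and let $f=\xi(\cdot,v)$. The set
$T=\{t\in\C^k\mid\operatorname{Im}f(t)=0,\ \det f'(t)\ne0\}$ is a real $k$-dimensional
submanifold of $\R^{2k}$. If $e_1,\dots,e_k$ is an orthonormal basis of its tangent space
at $t$, the Jacobian of $f:T\to\R^k$ is $|\det f'(t)|\,|\det_\C(e_1,\dots,e_k)|$. By
Hadamard's inequality this is at most $|J_I(t,v)|$. The area formula gives
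\[
 F_I(v)\le\int_T|J_I(t,v)|\,\e^{-|t|^2}\,\mathcal H^k(dt)
 \le\|J_I(\cdot,v)\|\int_T\e^{-|t|^2/2}\,\mathcal H^k(dt).
\]
Consider the $\binom{2k}k$ projections of $T$ on the coordinate $k$-planes of $\R^{2k}$.
The squares of their Jacobians add up to $1$, so the Jacobians add up to at least $1$. A
regular point in a fiber of one of them is a nondegenerate solution of
$\operatorname{Im}f=0$ in $k$ real unknowns, and each fiber has at most $D$ of these. The
last integral is therefore at most $\binom{2k}kD(2\pi)^{k/2}\le11^kD$. We insert this bound
in~\eqref{wirt} and apply the Cauchy--Schwarz inequality, first in $v$ and then in $I$.
\end{proof}

The second lemma uses the principle that a polynomial is seldom much smaller than its
derivative, called strong anticoncentration in~\cite{Ka}.

\begin{lemma}\label{l2}
Suppose that $\nabla^2V\le\ell\,\mathrm{Id}$. Let $u$ be a vector valued real polynomial of
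degree at most $m$, with $m\ge1$, and let $\tau\ge1$. Then
\[
 \PP\Big(|X|\le1,\ \ \|u\|>\e^{1/2+\sqrt m}(\tau\sqrt d)^m|u(X)|\Big)
 \le\frac{2m^4d\sqrt\ell}{\tau}.
\]
\end{lemma}

\begin{proof}
Let $g$ be a vector valued polynomial of degree at most $m$ in one variable. In a suitable
orthonormal basis it has at most $m+1$ nonzero components, with at most $m(m+1)$ complex
roots in all. At distance at least $m/\tau$ from these roots, each component has
logarithmic derivative at most $\tau$ in modulus, so $|g'|\le\tau|g|$. The other real points
form a set of length at most $4m^3/\tau$.

We apply this to the tensors $\nabla^ju$, $0\le j<m$, along coordinate lines, and
use~\eqref{dens}. Outside an event of probability $2m^4d\sqrt\ell/\tau$, we have
$|\partial_i\nabla^ju(X)|\le\tau|\nabla^ju(X)|$ for all $i,j$. Then
\[
 \|u(X+\cdot)\|^2=\sum_{j\le m}\frac{|\nabla^ju(X)|^2}{j!}\le\e\,(d\tau^2)^m|u(X)|^2 .
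\]
Finally, $u=\exp(-X\cdot\nabla)\,u(X+\cdot)$. If $|X|\le1$, the operator $X\cdot\nabla$ has
norm at most $\sqrt m$ on polynomials of degree at most $m$. By rotation invariance it
suffices to check this for $\partial_1$, where it is clear on monomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The first item follows by taking the marginal in $y$ in Proposition~\ref{p1}.

For the second item, write $\alpha=\alpha(z)$. At equilibrium, the successful exchanges
$(y,x)\to(y',x')$ are described by the measure
\[
 \mathcal F=\nu_z(dy)\,\mu(dx)\,\mathcal P(x,dy')\,\mathcal R(y,dx')
 =\alpha\,\nu_z(dy)\,\mathcal R(y,dx')\,\nu_z(dy')\,\mathcal R(y',dx).
\]
It is symmetric, which proves reversibility. Let $\mathcal E_1$ and $\mathcal E_3$ be the
Dirichlet forms of moves 1 and 3 at a function $f$. Set $\bar f(y)=\int f(y,x)\,\mu(dx)$,
$v_1=\int(f-\bar f)^2\,d\nu_z\,d\mu$ and $v_2=\Var_{\nu_z}\bar f$. Then
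$\lambda v_1\le\mathcal E_1$. Under $\mathcal F/\alpha$, the points $y$ and $y'$ are
independent with law $\nu_z$. Both marginals of $\mathcal F$ are bounded by
$\nu_z\otimes\mu$. Hence
\[
 2\alpha v_2=\int(\bar f(y)-\bar f(y'))^2\,d\mathcal F\le6\mathcal E_3+6v_1 .
\]
It follows that $\Var f=v_1+v_2\le4(\mathcal E_1+\mathcal E_3)/(\alpha\lambda)$. The
Dirichlet form of the chain is at least $(\mathcal E_1+\mathcal E_3)/3$, which gives the
bound on the gap.

For the third item, note that $\alpha$ and $K$ are invariant under dilations of $\R^d$. We
may thus assume $\rho^2=\eta$, so that $L\le K/\eta$ and $\PP(|X|>1)\le\eta$. Moreover,
\[
 \PP\big(|X|\le1,\ p(\xi(X))<\eta/\vol\xi(B)\big)\le\eta .
\]
Apply Lemma~\ref{l2} to $u=\mathbf J$, with $m=\Delta$ and
$\tau=2\Delta^4d\,(K/\eta)^{1/2}/\eta$. The norm $\|\mathbf J\|$ cancels against
Lemma~\ref{l1}. With probability at least $1-3\eta$, we get
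\[
 J(X)\,p(\xi(X))\ge b:=\frac{\eta}{\e^{3/2+\sqrt\Delta}\,11^kD\,d^{k/2}(\tau\sqrt d)^\Delta}.
\]
By Markov's inequality, this event has $\mu_z$-probability at least $1/2$ for all $z$
outside a set of probability $6\eta$. For these levels,
$A(z)=\int J\,p(z)\,d\mu_z\ge b/2$. It remains to use the definition of $\alpha$, the bounds
$k\le\Delta$, $2\le d\le K$ and $L\le K/\eta$, and to replace $\eta$ by $\eta/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

We write $\zeta$, up to a small error, as a function of finitely many polynomials whose
gradients are very rarely close to being dependent. This reduces the problem to a fixed
dimension. For Gaussian measures, such decompositions are constructed in~\cite{Ka,DK}. We
obtain ours in an ultraproduct, in the manner of Erman, Sam and Snowden~\cite{ESS}.

Suppose that the theorem fails for some $k,\delta,N$. For each integer $n\ge1$, choose a
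counterexample $(d_n,s_n,\zeta_n)$ for $c=1/n$. Since $d_n\ge2$, we have $s_n\le2^{-n}$. Set
$r_n=s_n^{-1/n}$ and fix a nonprincipal ultrafilter on the integers. We omit the index $n$.
An inequality between sequences is understood to hold on a set of indices in the
ultrafilter, and \emph{fixed} means independent of $n$.

\paragraph{Moderate and negligible sequences.}
A real sequence $a$ is \emph{moderate} if $|a|\le s^{-\eps}$ for every fixed $\eps>0$. It is
\emph{negligible} if $|a|\le s^\eps$ for some fixed $\eps>0$. Fixed numbers, $d$ and $r$ are
moderate. The negligible sequences form an ideal in the ring of moderate sequences, and a
sequence which is not negligible has a moderate inverse. The quotient ring $\F$ is therefore
a field containing $\R$.

A sequence of polynomials of fixed degree is moderate, or negligible, if its largest
coefficient is. The same terms apply to vectors and linear maps. The number of monomials is
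moderate, so both classes are stable under differentiation and under multiplication by
moderate polynomials. For the same reason, a moderate (negligible) polynomial has a moderate
(negligible) supremum on any ball of moderate radius centered at $0$. Conversely, the
coefficients are bounded by a fixed multiple of the supremum on $B$, as one sees by
restricting to the variables which occur in a given monomial.

Let $\mathcal A_j$ be the $\F$-vector space of moderate forms of degree $j$ on $\R^d$, modulo
the negligible ones. Let $\mathcal D_j\subset\mathcal A_j$ be spanned by the products of two
moderate forms of positive degrees. In particular $\mathcal D_1=0$.

The proof of the next lemma adapts an argument of Bik, Draisma and Eggermont~\cite{BDE}.

\begin{lemma}\label{l3}
Let $f$ be a moderate form of degree $j$ whose class is not in $\mathcal D_j$. Fix an integer
$l$ and a nonzero real polynomial $\Phi$ on the space of forms of degree $j$ in $l$
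variables. Then $\Phi(f\circ\phi)$ is not negligible for some moderate linear map
$\phi:\R^l\to\R^d$.
\end{lemma}

\begin{proof}
Suppose otherwise, and take a counterexample $\Phi$ of minimal degree. It is not constant.
The $j$th powers of linear forms span the forms of degree $j$. There is thus a fixed linear
form $u$ on $\R^l$ such that the derivative $\Phi'$ of $\Phi$ in the direction $u^j$ is not
the zero polynomial. By minimality, $\Phi'(f\circ\phi)$ is not negligible for some moderate
$\phi$.

For $x\in\R^d$, let $\phi_x(t)=\phi(t)+u(t)x$. The polynomial $x\mapsto\Phi(f\circ\phi_x)$
is negligible, since its value is negligible at a point of $B$ where its modulus is largest.
Its homogeneous part of degree $j$ is therefore negligible. Now
\[
 f(\phi_x(t))=f(\phi(t))+\sum_{i=1}^{j-1}f_i(x,t)+f(x)\,u(t)^j ,
\]
where $f_i$ is moderate and homogeneous of degree $i$ in $x$. By Taylor's formula for $\Phi$
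at $f\circ\phi$, that homogeneous part is the sum of $\Phi'(f\circ\phi)\,f(x)$ and of a fixed
number of products of at least two moderate forms of positive degrees. Hence the class of
$f$ is in $\mathcal D_j$, a contradiction.
\end{proof}

The next lemma is proved by Weyl differencing, as in Birch's work~\cite{Bi}.

\begin{lemma}\label{l4}
Let $g$ be a moderate polynomial of degree $j\ge1$, and suppose that the class of its leading
form $f$ is not in $\mathcal D_j$. Let $\mu\propto\e^{-V}dx$ be probability measures with
$\nabla^2V\le r\,\mathrm{Id}$. Then, for all fixed $\eps,N'>0$, the set
$S=\{x\mid|x|\le r,\ |\nabla g(x)|\le s^\eps\}$ satisfies $\mu(S)\le s^{N'}$.
\end{lemma}

\begin{proof}
If $j=1$, then $\nabla g$ is a constant vector which is not negligible, and $S$ is empty. Let
$j\ge2$, suppose that $\mu(S)>s^{N'}$, and fix an integer $m>j2^jN'/\eps$.

\emph{Choice of a subspace.} Let $m'$ be the dimension of the space of forms of degree $j-1$
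on $\R^m$. For a form $F(t,t')$ of degree $j$ on $\R^m\times\R^{m'}$, let $\Phi(F)$ be the
determinant, in the monomial basis, of the $m'$ forms $\partial_{t'_a}F(t,0)$. The polynomial
$\Phi$ is nonzero. Take $\phi$ from Lemma~\ref{l3} and set $\psi(t)=\phi(t,0)$. For
$F=f\circ\phi$ these forms are $v_a\cdot\nabla f(\psi(t))$, with moderate vectors $v_a$. By
Cramer's rule there is a moderate $b$ such that, for every unit vector $\theta\in\R^m$,
\begin{equation}\label{power}
 v\cdot\nabla f(\psi(t))=(\theta\cdot t)^{j-1}\ \text{ for all }t,\quad
 \text{for some }v\in\R^d\text{ with }|v|\le b .
\end{equation}
Since $\nabla f$ is homogeneous of degree $j-1$, the choice $\theta=t/|t|$ shows that $|t|$
is at most a moderate multiple of $|\psi(t)|$. So $\psi$ has a moderate inverse on its range.
We condition $\mu$ on the translates of this range and use~\eqref{dens}. This gives a point
$x\in S$ such that
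\[
 T=\{t\in\R^m\mid x+\psi(t)\in S\}
\]
has volume at least $s^{N'}$ divided by a moderate number. Moreover, $T$ lies in a ball of
moderate radius.

\emph{Counting parallelepipeds.} Let $\mathcal C_i$ be the set of $(t,h_1,\dots,h_i)$ such
that $t+\sum_{a\in\mathcal I}h_a\in T$ for all $\mathcal I\subset\{1,\dots,i\}$. Then
$\mathcal C_0=T$ and
\[
 \vol\mathcal C_{i+1}=\int\big(\vol\{t\mid(t,h_1,\dots,h_i)\in\mathcal C_i\}\big)^2
 \,dh_1\cdots dh_i .
\]
The vectors $h_a$ range in a ball of moderate volume. By the Cauchy--Schwarz inequality and
induction, $\vol\mathcal C_{j-1}\ge s^{2^{j-1}N'}/b_1$ for some moderate $b_1$.

On the other hand, let $(t,h_1,\dots,h_{j-1})\in\mathcal C_{j-1}$. There is a unit vector
$\theta$ with $|\theta\cdot h_a|\ge c(m,j)|h_a|$ for all $a$, since a random one has this
property with positive probability. Take $v$ as in~\eqref{power}. The polynomial
$t\mapsto v\cdot\nabla g(x+\psi(t))$ has leading form $(\theta\cdot t)^{j-1}$. Its iterated
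difference with steps $h_1,\dots,h_{j-1}$ is therefore $(j-1)!\prod_a(\theta\cdot h_a)$. All
the vertices lie in $T$, so this difference is at most $2^{j-1}bs^\eps$ in modulus. Thus
$\prod_a|h_a|\le s^{\eps/2}$, and $|h_a|\le s^{\eps/(2j)}$ for some $a$. It follows that
$\vol\mathcal C_{j-1}\le b_2\,s^{\eps m/(2j)}$ for some moderate $b_2$. Since
$\eps m/(2j)>2^{j-1}N'$, the two bounds contradict each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Decomposition.} For each $j\le\delta$, choose elements of $\mathcal A_j$ whose classes
form a basis of $\mathcal A_j/\mathcal D_j$. By induction on $j$, every element of
$\mathcal A_j$ is a polynomial over $\F$ in finitely many of the chosen elements. We apply
this to the homogeneous parts of the components of $\zeta$. We obtain a fixed integer $M$,
moderate forms $\chi=(\chi_1,\dots,\chi_M)$ and a moderate polynomial map $H:\R^M\to\R^k$
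such that $\zeta-H\circ\chi$ is negligible. For each $j$, the $\chi_a$ of degree $j$ are
linearly independent modulo $\mathcal D_j$. If $M=0$, then $\zeta(rB)$ has negligible
diameter, and the choice $E=\zeta(rB)$ gives a contradiction. So $M\ge1$.

\emph{Nondegeneracy of $\chi$.} Let
$\kappa(x)=\min_{|\theta|=1}|\nabla(\theta\cdot\chi)(x)|$. We claim that, for every fixed
$\eps>0$ and all measures $\mu$ as in Lemma~\ref{l4},
\begin{equation}\label{nondeg}
 \mu\big(\{x\mid|x|\le r,\ \kappa(x)\le s^\eps\}\big)\le s^N .
\end{equation}
Suppose not. The unit sphere of $\R^M$ has an $s^\eps$-net with at most $(3s^{-\eps})^M$
points, and $\nabla\chi$ is moderate on $rB$. Hence, for some unit vector $\theta$, we have
$|\nabla(\theta\cdot\chi)|\le s^{\eps/2}$ on a subset of $rB$ of measure larger than
$s^{N+\eps M+1}$. Let $g$ be the sum of those terms $\theta_a\chi_a$ for which $\theta_a$ is
not negligible. There is at least one such term. By linear independence, $g$ satisfies the
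hypothesis of Lemma~\ref{l4}. But $|\nabla g|\le s^{\eps'}$ on the same subset for some fixed
$\eps'>0$, which contradicts that lemma.

\emph{The exceptional set.} The field $\F$ has characteristic zero. By the algebraic Sard
theorem, the critical values of the class of $H$, over the algebraic closure of $\F$, are not
Zariski dense. The Nullstellensatz then gives a nonzero $\Gamma\in\F[z_1,\dots,z_k]$ such that
$\Gamma\circ H$ lies in the ideal generated by the $k\times k$ minors of $\nabla H$. (This
ideal is zero if $M<k$.) We lift $\Gamma$ to a moderate polynomial, which is not negligible.
Up to a negligible polynomial, $\Gamma\circ H$ is a combination of these minors whose
coefficients are moderate polynomials.

Since $\zeta-H\circ\chi$ is negligible, there is a fixed $\eps_0>0$ such that $|x|\le r$ and
$J_\zeta(x)\le s$ imply $J_{H\circ\chi}(x)\le s^{\eps_0}$. Set $\eps=\eps_0/(2k)$. The chain
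rule gives $J_{H\circ\chi}(x)\ge\kappa(x)^kJ_H(\chi(x))$. If also $\kappa(x)>s^\eps$, then
$J_H(\chi(x))\le s^{\eps_0/2}$. Consequently $|\Gamma(\zeta(x))|\le s^{\eps_1}$, for a fixed
$\eps_1>0$ which does not depend on $x$. Define
\[
 E=\{z\in\zeta(rB)\mid|\Gamma(z)|\le s^{\eps_1}\}.
\]
The Remez inequality~\cite{BG} states that, in a ball of $\R^k$, the set where a polynomial
of degree at most $l$ is at most $u$ times its maximum modulus has relative volume at most
$4k\,u^{1/l}$. We apply it in a ball of moderate radius at least $1$, centered at $0$, which
contains $\zeta(rB)$. It shows that $\vol E$ is negligible, so $\vol E\le s^{1/n}$.

Since $\zeta$ is a counterexample, \eqref{sard} fails for this set $E$ and some admissible
measures $\mu$. But the set in~\eqref{sard} is contained in the set in~\eqref{nondeg}. This
contradiction ends the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

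Theorem~\ref{t2} gives no information when the Jacobian is everywhere much smaller than the
map. We first remove this degeneracy by a polynomial change of the levels. The space of
polynomials in the components of $\xi$ is also used, with a compactness argument, by Kosov
and Zhukova~\cite{KZ} to measure nondegeneracy.

\begin{lemma}\label{l5}
There are $l$ and $c_0>0$, depending only on $\Delta$, and a polynomial map
$\Lambda:\R^k\to\R^k$ of degree at most $l$, such that the components of
$\zeta=\Lambda\circ\xi$ are bounded by $1$ on $B$ and $\sup_BJ_\zeta\ge c_0$.
\end{lemma}

\begin{proof}
As $k\le\Delta$, the constants may depend on $k$. Choose $l$ so large that
$M:=\binom{l+k}k>\binom{l\Delta+k-1}{k-1}$.

Let $W$ be an $M$-dimensional space of polynomials of degree at most $l\Delta$ on $\R^M$. We
claim that $J_u\not\equiv0$ for some $u\in W^k$. Otherwise, the map given by a basis of $W$
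has maximal rank $k'\le k-1$. By the constant rank theorem, some affine $k'$-plane meets the
fibers of all the points of an open set. An element of $W$ which vanishes on this plane is
then zero. Hence $M\le\binom{l\Delta+k'}{k'}$, which contradicts the choice of $l$. The
spaces $W$ form a compact Grassmannian. So there is $c_1>0$ such that each of them contains
$u_1,\dots,u_k$, bounded by $1$ on the unit ball, with $J_u\ge c_1$ at some point of that
ball.

Adding dummy variables if necessary, assume $d\ge M$. The space
$W_\xi=\{g\circ\xi\mid\deg g\le l\}$ has dimension $M$, since $\xi(\R^d)$ has nonempty
interior. Take a basis $(v_a)$ of $W_\xi$, and points $x_1,\dots,x_M\in B$ which maximize
$|\det(v_a(x_b))|$. Cramer's rule gives $\sup_B|v|\le M\max_b|v(x_b)|$ for all $v\in W_\xi$.
Let $F$ be an $M$-dimensional linear subspace containing these points. The restriction to $F$
is injective on $W_\xi$, and the previous paragraph applies to its image. It yields
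$u\in W_\xi^k$ with components bounded by $M$ on $B$. The Jacobian of $u$ is at least that of
its restriction, so $\sup_BJ_u\ge c_1$. We take $\zeta=u/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The constants below depend only on $\Delta$ and $q$. It suffices to obtain exceptional sets
of probability $C\eta$. After a dilation, $\rho=1$ and $L\le K$.

Take $\zeta=\Lambda\circ\xi$ from Lemma~\ref{l5}. On $\Sigma_z$ we have
$J_\zeta=|\det\nabla\Lambda(z)|\,J$, and the first factor is nonzero for almost every $z$.
By~\eqref{weight},
\begin{equation}\label{mom}
 \int w_z^q\,d\mu_z=\Big(\int J_\zeta\,d\mu_z\Big)^q\int J_\zeta^{-q}\,d\mu_z .
\end{equation}
The coefficients of $\zeta$ are bounded by $C$, so Assumption~\ref{a2} gives
$\E J_\zeta(X)\le K^C$. By Markov's inequality, the first factor in~\eqref{mom} is at most
$(K/\eta)^C$ outside a set of levels of probability $\eta$.

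Next, we apply Lemma~\ref{l2} to the random vector $\sqrt\eta\,X$ and to the vector of minors
of $\nabla\zeta$ evaluated at $x/\sqrt\eta$. The Fock norm of this polynomial is at least
$\e^{-1/2}c_0$. We get $\PP(J_\zeta(X)<b)\le2\eta$ for some $b=(\eta/K)^C$. The bound
$\alpha\le1$ of Proposition~\ref{p1}, applied to $\zeta$, shows that the integral of the
density $\mu$ over each level set of $\zeta$ is at most $K^C$. By the coarea formula, every
Borel set $E\subset\R^k$ satisfies
\begin{equation}\label{small}
 \PP(\zeta(X)\in E)\le2\eta+b^{-1}\E\big[J_\zeta(X)\mathbf 1_{\zeta(X)\in E}\big]
 \le2\eta+b^{-1}K^C\vol E .
\end{equation}

Let $c$ be given by Theorem~\ref{t2} for the degree $l\Delta$ and $N=q+1$. Set
$s_i=2^{-i}(\eta/K)^{C'}$ for $i\ge0$. If $C'$ is large enough, the theorem applies at each
scale $s_i$, and $\PP(|X|>s_i^{-c})\le s_i^{q+1}$ by Assumption~\ref{a2}. Let $E$ be the
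union of the exceptional sets at these scales. Then $\vol E\le s_0^c/(1-2^{-c})$.
By~\eqref{small}, $\PP(\zeta(X)\in E)\le3\eta$ if $C'$ is large enough. Moreover,
\[
 \E\big[J_\zeta(X)^{-q}\,\mathbf 1_{\zeta(X)\notin E}\big]
 \le s_0^{-q}+\sum_{i\ge0}s_{i+1}^{-q}\cdot2s_i^{q+1}\le(K/\eta)^C .
\]
The event $\{\zeta(X)\notin E\}$ depends only on $\xi(X)$. Markov's inequality therefore
bounds the second factor in~\eqref{mom} by $(K/\eta)^C$ outside a set of levels of
probability $4\eta$. This proves the first item.

For the second item, let $\mathcal M=\int w_z^q\,d\mu_z\ge1$ and
$a=(4\mathcal M/\eps)^{1/q}$. The set $\{w_z>a\}$ has measure at most $\eps/4$ under $\mu_z$,
hence also under $\nu_z$. We couple Algorithm~\ref{al3} with a stationary copy, using the same
proposals $y'$ and the same uniform variables $U$ in the acceptance tests. Suppose that both
chains are in $\{w_z\le a\}$. If $U\le w_z(y')/a$, both accept and they meet. Otherwise
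$w_z(y')<a$, and both stay in $\{w_z\le a\}$. The first case has probability
\[
 \int\min\{1,w_z/a\}\,d\nu_z\ge\mu_z(w_z\le a)/a\ge1/(2a).
\]
After $T$ iterations, the total variation distance is thus at most $\eps/2+\e^{-T/(2a)}$. The
cost of an iteration is bounded by Theorem~\ref{t1}.

For the third item, let $\langle f\rangle=T^{-1}\sum_tf(y_t)$. The estimator equals
$\langle\varphi w_z\rangle/\langle w_z\rangle$ and has modulus at most $1$. Its error is
therefore at most
$|\langle\varphi w_z\rangle-\int\varphi w_z\,d\nu_z|+|\langle w_z\rangle-1|$. A stationary
reversible chain with spectral gap $\gamma$ satisfies
$\Var\langle f\rangle\le2\Var f/(\gamma T)$. The mean square error is thus at most
$8\int w_z\,d\mu_z/(\gamma T)$. We conclude with the first item and Theorem~\ref{t1}.
\end{proof}

\subsection{Proof of Theorem~\ref{t4}}

The potential has many wells at hidden positions, and the level $z$ designates one of them.
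All the inequalities below hold when $R\ge(2\Delta)^C$ with $C$ large enough.

\paragraph{The map.} Let $j_i=\lceil\delta_i/2\rceil$. Let $h_i$ be the odd polynomial with
$h_i(1)=1$ and $h_i'(t)\propto(1-t^2)^{j_i-1}$. Its degree is at most $\delta_i$. The constant
of proportionality is at most $j_i$, so $|h_i(t)\mp1|\le(3|t\mp1|)^{j_i}$ when $|t\mp1|\le1$.
Set $m_i=\lfloor\frac{j_i}4\log_2R\rfloor$, $m=\sum_im_i$ and $d=2m+k$. Then
$2^m\ge R^{\Delta/16}$ and $d\le\Delta\log_2R$. For
$x=(a,b,e)\in\R^m\times\R^m\times\R^k$, define
\[
 \xi_i(x)=\sum_{l=1}^{m_i}2^l\,h_i(a_{i,l}/R)+e_i/R .
\]
The minor in the variables $e$ gives $J\ge R^{-k}$. Also $J(x)\le(R(1+|x|))^{C_1\Delta}$ for a
universal constant $C_1$.

\paragraph{The potentials.} They are indexed by the maps $g:\{\pm1\}^m\to\{\pm1\}^m$. For
$u\in\{\pm1\}^m$, let $c_u=(Ru,Rg(u),0)$, and let $B_u$ be the closed ball with center $c_u$
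and radius $2\sqrt R$. These balls are disjoint. Let $\psi$ be smooth and convex, with
$\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. Set
\[
 U(x)=R+\frac{|x|^2}{2R^2},\qquad
 V(x)=U(x)-\sum_u\psi\Big(U(x)-\frac{|x-c_u|^2}2\Big).
\]
The term of index $u$ vanishes outside $B_u$. Since $0\le\psi'\le1$ and $\psi''\ge0$, we have
$\nabla^2V\le\mathrm{Id}$. Since $V\le|x-c_u|^2/2$, we have $\int\e^{-V}\ge1$. The function
$\e^{-V}$ is the sum of $\e^{-U}$ and of $2^m$ nonnegative bumps carried by the balls. The
bumps differ only by sign changes of the coordinates. They therefore have equal masses, and
neither these masses nor the law of $\xi(X)$ depend on $g$. Assumptions~\ref{a1}
and~\ref{a2} hold with $L=1$ and $\rho$ a universal multiple of $R\sqrt d$, so $K\le R^3$.

\paragraph{The targets.} On $B_u$,
\[
 \Big|\xi_i-\sum_l2^lu_{i,l}\Big|\le2^{m_i+1}(6/\sqrt R)^{j_i}+2/\sqrt R<1 .
\]
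Distinct sign vectors give sums which differ by at least $4$. Each level set thus meets at
most one ball, whose index $u(z)$ is read from $z$ without knowing $g$. (If no index fits, we
choose $u(z)$ arbitrarily.) Let $O$ be the complement of the balls. On $O$ the density $\mu$
is at most $\e^{-U}$. Since $\nu_z(O)\le R^k\int_OJ\,d\mu_z$, we get
\[
 \E\big[\mu_{\xi(X)}(O)+\nu_{\xi(X)}(O)\big]\le\int(1+R^kJ)\,\e^{-U}
 \le\e^{-R}R^{C_2(\Delta+d)}\le\frac1{100},
\]
with $C_2$ universal. For a set of levels of probability at least $0.9$, both targets
therefore give mass at least $0.9$ to $B_{u(z)}$.

\paragraph{The algorithm.} Draw $g$ uniformly, and fix $z$ and $u=u(z)$. Consider a modified
run, in which the evaluations ignore the term of index $u$, and which stops if a draw comes
from the bump of index $u$. This run is independent of $g(u)$. Each draw stops it with
probability at most $2^{-m}$. The $2^m$ possible positions of $B_u$ are disjoint. Hence each
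evaluation point of the modified run, and its output, lie in $B_u$ with probability at most
$2^{-m}$. If none of these events occurs, the true run coincides with the modified one. The
true output thus lies in $B_u$ with probability at most
$(R^{\Delta/32}+1)2^{-m}\le1/100$.

The law of $\xi(X)$ does not depend on $g$, so for some $g$ this bound holds on average over
$z$. For this $g$ and a set of levels of probability at least $0.9$, the output lies in
$B_{u(z)}$ with probability at most $0.1$. Both total variation distances are therefore at
least $0.8$ on a set of levels of probability at least $0.8$. \qed

\end{document}
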